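# The Cost of a Valid Smooth Bootstrap Estimate of Mean Integrated Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth bootstrap estimates the MISE of a kernel density estimator by resampling from an auxiliary density estimate. We determine how accurate this auxiliary estimate can itself be, when it does not depend on the bandwidth under study. Let the kernel have order $s$, and let the density lie in a Sobolev ball of smoothness $\beta$, where $s/2<\beta\le s$. Suppose the bootstrap MISE is ratio consistent, uniformly over the members of the ball with a bounded logarithmic moment. Then the maximum risk of the auxiliary estimate is asymptotically at least $\kappa(\beta)$ times Pinsker's minimax risk. The constant $\kappa(\beta)>1$ is explicit and does not depend on the kernel. For example, $\kappa(2)\approx1.075$. For $s<\beta<2s$ the same bound holds when the relative error is uniformly $o_P(n^{-2(\beta-s)/(2\beta+1)})$. Under a mild condition on the kernel, the bound is attained in both ranges by a randomized probability density built from $s$, $\beta$ and the radius of the ball. We also bound the worst-case negative bias caused by resampling from any asymptotically minimax estimate.

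**Keywords and Phrases:** Kernel density estimator, MISE, smooth bootstrap, Pinsker's constant, lower bound.

**AMS Subject Classification:** 62G07, 62G09, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\|\cdot\|$ be the $L_2$ norm. The kernel estimator with kernel $K$ and bandwidth $h$ has *mean integrated squared error*

$$M_n(h)\equiv M_n(h;f)=E_f\Big\|\frac1{nh}\sum_{i=1}^nK\Big(\frac{\cdot-X_i}{h}\Big)-f\Big\|^2 .$$

A *smooth bootstrap* draws its resamples from an *auxiliary estimate* $\hat f_n$, and so estimates $M_n(h)$ by

$$M_n^*(h)=M_n(h;\hat f_n).$$

Taylor (1989) took $\hat f_n$ to be the kernel estimate under study. Faraway and Jhun (1990) and Hall, Marron and Park (1992) used a separate auxiliary bandwidth. Bose and Dutta make this separation the basis of their proposal. They place their main conditions on an auxiliary kernel $K^0$ and bandwidth $\lambda_n$, so that one resampling density can serve many choices of $K$ and $h$. Under these conditions they obtain $E(M_n^*/M_n-1)^2=O(h_n)$.

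One of their conditions is $n\lambda_n^{2s+1}\to\infty$, where $s$ is the order of $K$. Over densities with $s$ square integrable derivatives, this makes the resampling density worse than a minimax estimate by an unbounded factor. We ask how much of this loss is necessary. In particular, can one density be both an asymptotically minimax estimate of $f$ and a valid resampling density?

For Sobolev smoothness $s/2<\beta\le s$ we show that it cannot, if validity is required uniformly. The smallest possible loss is a finite factor, which we find exactly. The lower bound covers all auxiliary estimates that do not depend on $h$, including nonlinear, data-driven and randomized ones. For $s<\beta<2s$ the same factor is the cost of passing a certain level of bootstrap accuracy.

The reason is as follows. The MISE curve of a single kernel determines the power spectrum of $f$. A valid resampling density must therefore carry the right energy at the frequencies where signal and noise are comparable. A minimax estimate must shrink these frequencies, and so carries too little.

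Section 2 states the results and relates them to earlier work. Section 3 constructs a resampling density that attains the bound. Section 4 gives numerical values, and Section 5 contains the proofs.

## 2 Main results

Write $\phi_g(t)=\int e^{itx}g(x)dx$, and let $\phi_n$ be the empirical characteristic function. For real $g\in L_2$, let $\mu_g(dt)=\pi^{-1}|\phi_g(t)|^2dt$ on $(0,\infty)$. This measure has total mass $\|g\|^2$. With $w=(1-\phi_K)^2$, Parseval's identity gives, for symmetric $K$,

$$M_n(h;g)=\frac{\|K\|^2}{nh}+\int\Big\{w(ht)-\frac{\phi_K(ht)^2}{n}\Big\}\mu_g(dt). \tag{1}$$

When $g$ is not a density, (1) is the definition of $M_n(h;g)$.

**Assumption A.** (The densities.) The integer $s\ge2$ is even, $s/2<\beta<2s$ and $L>0$. The class $S$ consists of all probability densities on the line with $\int t^{2\beta}\mu_f(dt)\le L$. For $A>0$,
$$S_A=\Big\{f\in S:\int\log(1+|x|)f(x)dx\le A\Big\}.$$

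**Assumption B.** (The kernel.)

(i) $K$ is symmetric, square integrable and of order $s$. That is, $\int(1+|x|^s)|K|<\infty$, $\int K=1$, $\int x^jK=0$ for $0<j<s$, and $\int x^sK\ne0$.

(ii) $\phi_K(u)\ne1$ for $u>0$, and $u\phi_K'(u)$ is bounded.

**Assumption C.** (The auxiliary estimate.) $\hat f_n$ is a possibly randomized estimator with values in real $L_2$. It may depend on $K$, $\beta$ and $L$, but not on $h$.

**Remark 1** For integer $\beta$, the constraint defining $S$ is $\|f^{(\beta)}\|^2\le L$. The logarithmic moment allows Cauchy tails. Assumption B holds for the normal, Epanechnikov and uniform kernels, and for the Gaussian-based kernels of every order. The lower bounds do not use B(ii).

Put
$$T=n^{1/(2\beta+1)},\qquad r_n=T/n=T^{-2\beta},\qquad \epsilon_n=\min\{1,T^{2s-2\beta}\},$$
and
$$\mathcal R_n(\hat f_n)=r_n^{-1}\sup_{f\in S}E_f\|\hat f_n-f\|^2 .$$
Pinsker's filter $k$ and Pinsker's constant $Q$ are given by
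$$k(x)=\{1-(x/x_0)^\beta\}_+,\qquad x_0^{2\beta+1}=\frac{\pi L(\beta+1)(2\beta+1)}{\beta},\qquad Q=\frac1\pi\int_0^\infty k=\frac{\beta x_0}{\pi(\beta+1)}.$$
It is known that $\inf\mathcal R_n\to Q$; see Pinsker (1980) and, for densities on the line, Schipper (1996) and Dalelane (2005). We call $\hat f_n$ *efficient* if $\mathcal R_n(\hat f_n)\to Q$. Define

$$\kappa=\kappa(\beta)=\left[\frac{3(\beta+1)(2\beta+1)}{2\beta^2}\int_0^1\rho^2(1-\rho)^{1/\beta}(2+\rho)^{1/(2\beta)}d\rho\right]^{2\beta/(2\beta+1)}. \tag{2}$$

**Theorem 1** *Let Assumptions A, B(i) and C hold. Suppose that for every $c>0$ and $A>0$,*
$$\frac{M_n^*(c/T)}{M_n(c/T)}-1=o_P(\epsilon_n)\quad\text{uniformly over }f\in S_A. \tag{3}$$
*Then*
$$\liminf_{n\to\infty}\mathcal R_n(\hat f_n)\ge\kappa Q>Q.$$

For $\beta\le s$ we have $\epsilon_n=1$, so (3) asks only for uniform consistency. The next theorem shows that $\kappa$ is the exact constant, even when much more than (3) is required.

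**Theorem 2** *Under Assumption A there is a randomized estimator $\hat f_n$, which is always a probability density and whose definition uses only $s$, $\beta$ and $L$, with the following properties.*

*(i) $\mathcal R_n(\hat f_n)\to\kappa Q$.*

*(ii) For every kernel satisfying Assumption B and every $A>0$,*
$$\sup_{h>0}\Big|\frac{M_n^*(h)}{M_n(h)}-1\Big|=O_P\Big(\frac{\epsilon_n}{\log n}\Big)\quad\text{uniformly over }f\in S_A .$$

Our last theorem describes what happens when efficiency is kept. Let $v_0=k/(1-k)$ and
$$U(c)=\frac1\pi\int_0^{x_0}w(cx)k(x)dx,\qquad V(c)=\frac1\pi\int_0^{x_0}w(cx)v_0(x)dx .$$
Both are positive and finite under Assumptions A and B(i).

**Theorem 3** *Let Assumptions A and B(i) hold.*

*(i) If $\hat f_n$ satisfies Assumption C and is efficient, then for every $c>0$,*
$$\limsup_{n\to\infty}\ \inf_{f\in S}\ r_n^{-1}\{E_fM_n^*(c/T)-M_n(c/T)\}\le-U(c).$$
*If also $\beta\le s$, then*
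$$\limsup_{n\to\infty}\ \inf_{f\in S}\frac{E_fM_n^*(c/T)}{M_n(c/T)}\le1-\frac{U(c)}{\|K\|^2/c+V(c)}.$$

*(ii) If $\beta\ge s$ and B(ii) holds, there is an efficient estimator, always a probability density, such that for every $A>0$,*
$$\sup_{f\in S_A}E_f\sup_{h>0}\Big(\frac{M_n^*(h)}{M_n(h)}-1\Big)^2=O(\epsilon_n^2).$$

**Remark 2** (i) Let $s<\beta<2s$ and let Assumption B hold. A relative error $O_P(\epsilon_n)$ is compatible with efficiency. Improving it to $o_P(\epsilon_n)$, however slightly, costs the whole factor $\kappa$.

(ii) Theorem 1 needs the uniformity in (3). It makes no claim about a bootstrap that is valid only at each fixed $f$, or one whose auxiliary estimate changes with $h$. The estimator in Theorem 2 is not adaptive, and we do not propose it as a practical algorithm.

**Comparison with earlier work.**

(i) **Bose and Dutta's estimator.** Let $K^0$ be a fixed probability density and $\lambda_n\to0$. The auxiliary kernel estimate has maximum squared bias over $S$ at least of order $\lambda_n^{2\beta}$. To see this, take $f=f_0(1+a\cos tx)$, with $f_0$ as in Lemma 4, $t$ a large multiple of $1/\lambda_n$, and $a$ a small multiple of $t^{-\beta}$. For $\beta\le s$, the condition $n\lambda_n^{2s+1}\to\infty$ therefore gives $\mathcal R_n\to\infty$. Theorems 1 and 2 show that this can be reduced to $\kappa Q$, and no further under (3).

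Their smoothness assumptions give $\beta=s+1$. For that value, Theorem 3(ii) yields a mean squared relative error $O(n^{-4/(2s+3)})$ over all bandwidths at once, given B(ii) and a logarithmic moment. Their bound is $O(h_n)$, and their Assumptions D(iii) and D(iv) force $h_n$ to be at least of order $n^{-1/(2s+2)}$.

(ii) **Bootstrapping shrinkage estimators.** The closest result known to us is that of Beran (1995, and the working paper listed below). In the normal means model he showed that the resampling mean must estimate the length of the true mean well, and that the Stein estimator fails to do so. Cattaneo and Jansson (2020) study a different conflict between efficiency and bootstrap consistency, for estimators of $\int f^2$.

(iii) **Estimators with a prescribed spread.** Rescaling a Bayes estimate to restore its energy goes back to Louis (1984) and Ghosh (1992). Its cost is an instance of the perception–distortion tradeoff of Blau and Michaeli (2018). The function $\psi$ in Lemma 3 is the scalar Gaussian case of a formula of Freirich, Michaeli and Meir (2021). These works fix a prior and impose the constraint. Here the constraint must be deduced from the validity of the bootstrap for one kernel. The bound must then be attained over a whole Sobolev ball, by a nonnegative function of integral one.

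(iv) **Plug-in estimators.** Bickel and Ritov (2003) asked when a rate optimal estimator can be substituted into functionals. Theorem 2 shows that the MISE curve causes no loss of rate in our setting. The conflict appears only in the constant. We know of no earlier determination of this constant.

## 3 Constructing the resampling density

The construction is for large $n$. For $I\subset(0,\infty)$, let $g_I$ have Fourier transform $\phi_g(t)1\{|t|\in I\}$. For bounded $I$, define $z_I$ in the same way from $\phi_n$, and put $\xi_I=z_I-f_I$. We say that $g$ has *spectrum in $I$* if $g=g_I$. Write $\ell=\log n$.

**An efficient density.** Let $f^\circ$ have Fourier transform $k(|t|/T)\phi_n(t)$. Project it onto the $L_2$ closure of the convex set $S$. Let $p_n$ be the first member of a fixed countable dense subset of $S$ lying within $1/n$ of the projection. Then
$$\|p_n-f\|\le\|f^\circ-f\|+1/n\quad\text{for all } f\in S. \tag{4}$$

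**A test of validity.** Let $m(u)=\min(u,1)^{2s}$. Let $\mathcal W$ be the class of locally Lipschitz functions on $(0,\infty)$ with $|W(u)|+|uW'(u)|\le m(u)$ almost everywhere. For $p\in L_2$ and a finite signed measure $\nu$, put
$$D_p(h)=\frac1{nh}+\int m(ht)\mu_p(dt),\qquad \Delta_p(\nu)=\sup_{h>0}\sup_{W\in\mathcal W}\frac{|\int W(ht)\nu(dt)|}{D_p(h)} .$$
Let $N$ be the largest power of 2 not exceeding $n^{2/(4\beta+1)}$, and set
$$\tilde\mu(dt)=\pi^{-1}\{|\phi_n(t)|^2-1/n\}1\{t\le N\}dt .$$
This is the spectral estimate of Chiu (1991), cut off at the resolution used by Bickel and Ritov (1988). We call a density $p$ *accepted* if
$$\Delta_p(\mu_p-\tilde\mu)<\tau_n:=\epsilon_n/\ell .$$

**Shrinkage that preserves energy.** We shrink the sample in narrow frequency bands, just enough to give each band the energy of $f$. To preserve positivity, we do this only where the density is not small. Let
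$$\Lambda=(\log\ell)^{1/4},\qquad b=T^{1/2},\qquad d=\frac b{\pi n},\qquad J=\lceil\Lambda T/b\rceil .$$
Let $\zeta$ be uniform on $(0,1)$ and independent of the sample. This is the only randomization. Put
$$t_j=T/\Lambda+(j+\zeta)b,\qquad B_j=(t_{j-1},t_j],\qquad B=(t_0,t_J],$$
and write $z_j,f_j,\xi_j$ for $z_{B_j},f_{B_j},\xi_{B_j}$, $1\le j\le J$.

Let $\tilde f=z_{(0,t_J]}$. Fix a $C^\infty$ density $\vartheta$ supported in $[-1,1]$, and let $\chi$ be the convolution of $1\{\tilde f>1/\ell\}$ with $\ell^3\vartheta(\ell^3\,\cdot)$. For $i=1,2$ put
$$q_i=\int\chi^i\tilde f,\qquad \hat x_{ji}=\int\chi^iz_j^2-dq_i .$$
Let $a_j$ be the smallest minimizer over $[0,1]$ of $|\hat G_j|$, where
$$\hat G_j(a)=a^2dq_2+(1-a)^2\hat x_{j2}-2(1-a)\hat x_{j1}.$$
Define
$$\hat g=\tilde f-\chi\sum_{j=1}^J(1-a_j)z_j .$$

**The estimator.** Enumerate the finite normal mixtures with rational parameters. Suppose that $q_1\ge1-\Lambda^{-2}$ and that some accepted mixture $p$ satisfies
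$$\|p-\hat g\|^2<r_n/\sqrt\Lambda,\qquad\|p-p_n\|^2<5\kappa Qr_n . \tag{5}$$
Then $\hat f_n$ is the first such mixture. Otherwise $\hat f_n=p_n$.

**Remark 3** On $S_A$, we shall see that the first case occurs with probability tending to one. The formula of Marron and Wand (1992) then gives $M_n^*$ in closed form for Gaussian-based kernels.

## 4 Numerical values

The table gives approximate values of (2). The last row is the factor by which the sample size must grow to offset the loss.

| $\beta$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa$ | 1.096 | 1.075 | 1.052 | 1.040 |
| $\kappa^{(2\beta+1)/(2\beta)}$ | 1.130 | 1.095 | 1.061 | 1.045 |

Consider the normal kernel and the class $\int(f'')^2\le L$. At $c=3/x_0$, the fraction in Theorem 3(i) is approximately $0.195$. So resampling from any efficient estimate underestimates the MISE by at least 19 percent, in the limit and in the worst case. Making the bootstrap uniformly consistent raises the smallest maximum risk of the resampling density by about 7.5 percent.

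## 5 Proof of Theorems

Assumption A holds throughout. Constants $C$ do not depend on $n$, $h$ or $f$. Since $|\phi_f|\le1$ and $\beta>1$, we have $\|f\|_\infty+\|f\|+\|f'\|\le C$ on $S$. Assumption B(i) gives $w\le Cm$. If B(ii) also holds, then $w\ge m/C$ and $w/C\in\mathcal W$. We often use
$$m(xy)\ge m(x)m(y),\qquad m(xy)\le x^{2s}m(y)\ \text{ for }x\ge1.$$

Lemmas 1–3 are general. Lemmas 4 and 5 serve the lower bounds, and Lemmas 6 and 7 serve Theorem 2.

**Lemma 1** *(i) Under B(i), $M_n(c/T)\le Cr_n/\epsilon_n$ on $S$, for each fixed $c$.*

*(ii) On $S_A$, $D_f(h)\ge C^{-1}\max\{m(h),n^{-2s/(2s+1)}\}$.*

*(iii) Under Assumption B, for $f\in S_A$ and $p\in L_2$,*
$$\Big|\frac{M_n(h;p)}{M_n(h;f)}-1\Big|\le C\frac{|\int w(ht)(\mu_p-\mu_f)(dt)|}{D_f(h)}+C\,\frac{\|p-f\|+\|p-f\|^2}{n^{1/(2s+1)}}.$$

***Proof of Lemma 1*** Part (i) follows from (1) and $w(u)\le Cu^{2\min(s,\beta)}$.

On $S_A$ we have $P(|X_1|\le e^{2A})\ge1/2$, so $\|f\|^2\ge e^{-2A}/8$. Also $\mu_f(0,t]\le t/\pi$. Hence $\mu_f(t_*,\infty)\ge t_*$ for some $t_*=t_*(A)>0$, and
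$$\int m(ht)\mu_f(dt)\ge m(h)/C.$$
Minimizing $1/(nh)+m(h)$ over $h$ completes (ii).

For (iii), the squared bias gives $M_n(h)\ge C^{-1}\int m(ht)\mu_f(dt)$. By (1), $M_n(h)\ge\|K\|^2/(nh)-C/n$. Thus $1/(nh)\le CM_n(h)$ for $h$ below a fixed $h_1$. For $h\ge h_1$, $1/(nh)\le Cm(h)\le CM_n(h)$. So $M_n\ge D_f/C$. Now use (1), part (ii), and the fact that $\mu_p-\mu_f$ has total variation at most $\|p-f\|(\|p\|+\|f\|)$. $\square$

**Lemma 2** *Let $\gamma:(0,\infty)\to[0,1]$ have $l=\int\gamma^2\le n$, and let $\xi$ have Fourier transform $\gamma(|t|)(\phi_n-\phi_f)(t)$. The following hold on $S$.*

*(i) For nonrandom complex functions $g\in L_2$ and $|\theta|\le1$,*
$$E\Big|\int g\xi\Big|^2\le C\|g\|^2/n,\qquad \mathrm{Var}\int\theta\xi^2\le Cl/n^2 .$$

*(ii) If $\gamma$ is the indicator of an interval $I$, then*
$$E\Big|\int e^{itx}\xi_I^2(x)dx-\frac l{\pi n}\phi_f(t)\Big|\le C\,\frac{|t|+\sqrt l}{n}.$$

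***Proof of Lemma 2*** Let $\Gamma$ have Fourier transform $\gamma(|t|)$, so that $\|\Gamma\|^2=l/\pi$. Then $\xi=n^{-1}\sum\Gamma_i$, where $\Gamma_i=\Gamma(\cdot-X_i)-\Gamma*f$. Convolution with $\Gamma$ is a contraction of $L_2$, so $E|\int g\Gamma_1|^2\le\|f\|_\infty\|g\|^2$. This proves the first bound.

The variables $\int\theta\Gamma_i\Gamma_j$, $i<j$, are centred and uncorrelated. Conditioning on $X_i$ shows that their variances are at most $Cl$. The variables $\int\theta\Gamma_i^2$ are independent and bounded by $Cl$. Hence $\mathrm{Var}\int\theta\xi^2\le C(l/n^2+l^2/n^3)$, which proves (i).

In (ii), the integral has mean $n^{-1}\{\phi_f(t)\int e^{itx}\Gamma^2-\int e^{itx}f_I^2\}$. With $\tilde I=I\cup(-I)$,
$$\int e^{itx}\Gamma^2=\frac{|\tilde I\cap(\tilde I+t)|}{2\pi}=\frac l\pi+O(|t|).$$
Also $\|f_I\|^2\le\min(C,l)\le C\sqrt l$. Now apply (i). $\square$

The squared bias of $f^\circ$ is at most $Lx_0^{-2\beta}r_n$, and its integrated variance is at most $r_n\pi^{-1}\int k^2$. These add up to $Qr_n$. By Lemma 2(i), $\mathrm{Var}\|f^\circ-f\|^2\le Cr_n^2/T$. So (4) shows that $p_n$ is efficient and that, uniformly on $S$,
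$$\|p_n-f\|^2\le\{Q+o_P(1)\}r_n,\qquad E\|p_n-f\|^4\le Cr_n^2 . \tag{6}$$

Call $v\ge0$ a *profile* if $\pi^{-1}\int_0^\infty x^{2\beta}v(x)dx=L$. The function $v_0$ is a profile. Let
$$\psi(v)=2v\Big(1-\sqrt{\frac v{1+v}}\Big).$$

**Lemma 3** *(i) $\psi$ is nondecreasing and $\psi(v)\le2v$.*

*(ii) The maximum of $\pi^{-1}\int\psi(v(x))dx$ over profiles is $\kappa Q$, and $\kappa>1$. It is attained by a continuous nonincreasing profile of bounded support.*

*(iii) For $f\in S$ and large $n$, $\sum_jd\,\psi(\|f_j\|^2/d)\le\kappa Qr_n$.*

***Proof of Lemma 3*** The function $\alpha(\rho)=(2+\rho)(1-\rho)^2=2-3\rho+\rho^3$ decreases from 2 to 0 on $[0,1]$. Differentiation gives
$$\psi(v)=\min_{0\le\rho\le1}\{\alpha(\rho)v+\rho^3\}, \tag{7}$$
with the minimum at $\rho^2=v/(1+v)$. This proves (i).

For $\lambda>0$ define the nonincreasing function $\rho_\lambda$ by $\alpha(\rho_\lambda(x))=\min(2,\lambda x^{2\beta})$. Then
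$$\int_0^\infty\rho_\lambda^3=\lambda^{-1/(2\beta)}I_\beta,\qquad I_\beta=\int_0^13\rho^2\alpha(\rho)^{1/(2\beta)}d\rho .$$
By (7), every profile satisfies
$$\frac1\pi\int\psi(v)\le\lambda L+\frac1\pi\int\rho_\lambda^3 . \tag{8}$$
The function $\rho_\lambda^2/(1-\rho_\lambda^2)$ has bounded support and is $O(x^{-\beta})$ at zero. By scaling, it is a profile for exactly one $\lambda$, and it then gives equality in (8). So the maximum in (ii) equals the minimum over $\lambda$ of the right side of (8), which is
$$(2\beta+1)L^{1/(2\beta+1)}\{I_\beta/(2\pi\beta)\}^{2\beta/(2\beta+1)}=\kappa Q .$$
For $v>0$ and $\rho^2=v/(1+v)$ we have $\psi(v)=2\rho^2/(1+\rho)>\rho^2$. Taking $v=v_0$ gives $\kappa Q>Q$.

For (iii), take the minimizing $\lambda$ and apply (7) with $\rho=\rho_\lambda(t_{j-1}/T)$. Since $t_0\ge b$, the sum is at most
$$\lambda T^{-2\beta}\sum_jt_{j-1}^{2\beta}\|f_j\|^2+\frac1{\pi n}\int_0^\infty\rho_\lambda(t/T)^3dt\le\kappa Qr_n .\qquad\square$$

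A *step system* consists of finitely many disjoint compact intervals $I_i\subset(0,\infty)$, of lengths $\pi l_i>0$, and numbers $v_i>0$ such that
$$\sum_il_iv_i(\max I_i)^{2\beta}<L.$$
A continuous nonincreasing profile $v$ of bounded support can be approximated from below by step systems. Take short intervals that nearly fill $\{v>0\}$, with $v_i$ slightly below $\min_{I_i}v$.

The next lemma is a version of the usual prior for Pinsker's bound, with control of each frequency band separately.

**Lemma 4** *Fix a step system and $\eta>0$. There are a constant $A$, a density $f_0$ with spectrum in $(0,1]$ and $\|f_0\|^2\le\eta$, and, for large $n$, priors on $S_A$ with the following properties.*

*(i) $f=f_0+\sum_iF_i$, where $F_i$ has spectrum in $TI_i$.*

*(ii) $\|F_i\|^2/r_n$ is bounded and tends in probability to a constant $\bar e_i$, with $|\bar e_i-l_iv_i|\le\eta$.*

*(iii) With expectation over both prior and sample, and the infimum over all estimators $G$,*
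$$\liminf_{n\to\infty}r_n^{-1}\inf_GE\|G-F_i\|^2\ge\frac{l_iv_i}{1+v_i}-\eta .$$

***Proof of Lemma 4*** Let $f_0$ be the convolution of the uniform density on $[0,R]$ with a fixed Schwartz density having spectrum in $(0,1]$. Then $f_0\le1/R$, and $R\|f_0\|^2\to1$ as $R\to\infty$. Also $\phi_{f_0}$ vanishes at the nonzero multiples of $2\pi/R$. Hence the functions $\sqrt2\cos tx$ and $\sqrt2\sin tx$, with $t$ a positive multiple of $2\pi/R$, are centred and orthonormal under $f_0$.

Let $\varphi_{ij}$, $1\le j\le n_i$, list those functions for which $[t-1,t+1]\subset TI_i$. Then $n_i\sim TRl_i$ and $\sum_j\varphi_{ij}^2\equiv n_i$.

Let $Z_{ij}$ be independent copies of a symmetric variable with a smooth, compactly supported density and Fisher information 1. Its variance $\sigma^2$ can be made arbitrarily close to 1, by smoothly truncating and rescaling a normal density. Put
$$\theta_{ij}=\sqrt{v_i/n}\,Z_{ij},\qquad F_i=f_0\sum_j\theta_{ij}\varphi_{ij},\qquad f=f_0+\sum_iF_i .$$
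We have $|\sum\theta_{ij}\varphi_{ij}|\le CT/\sqrt n\to0$. So $f$ is a density for large $n$, and $f\le2f_0$ bounds its logarithmic moment. Property (i) is clear.

The matrix $(\int f_0^2\varphi_{ij}\varphi_{ij'})_{j,j'}$ has norm at most $1/R$. Hence $\|F_i\|^2\le Cr_n$ and $\mathrm{Var}\|F_i\|^2\le Cn_i/n^2=o(r_n^2)$. Moreover
$$r_n^{-1}E\|F_i\|^2\to\bar e_i:=\sigma^2R\|f_0\|^2l_iv_i .$$

The Fisher information of the sample for $(\theta_{ij})_j$ is at most $n\{1+o(1)\}$ times the identity, uniformly in $\theta$. That of the prior is $n/v_i$ times the identity. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for a linear form $a^\top\theta$ below by $a^\top\mathcal I^{-1}a$. Here $\mathcal I$ is the sum of the prior information and the mean sample information. Apply it to $F_i(x)$, with the other bands known, and integrate over $x$. This gives
$$E\|G-F_i\|^2\ge\frac{n_i\|f_0\|^2}{n\{1+o(1)+1/v_i\}}\sim R\|f_0\|^2\frac{l_iv_i}{1+v_i}r_n .$$

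Take $R$ large and $\sigma$ near 1. Then (ii) and (iii) hold, and
$$\int t^{2\beta}\mu_f(dt)\le R^{-1}+\sum_i(\max I_i)^{2\beta}\|F_i\|^2/r_n<L$$
with probability tending to one. Finally, condition the prior on $f\in S$. This preserves (i) and (ii). It also preserves (iii). Indeed, the new posterior mean of $F_i$ has squared norm at most $Cr_n$, so its risks under the two priors differ by $o(r_n)$. $\square$

The following lemma is an application of Wiener's Tauberian argument.

**Lemma 5** *Under B(i), every continuous function with compact support in $(0,\infty)$ is a uniform limit, on $(0,\infty)$, of linear combinations of the functions $x\mapsto w(cx)$, $c>0$.*

***Proof of Lemma 5*** Let $w_1(u)=w(2u)-w(u)$. It is continuous, tends to zero at infinity, is $O(u^{2s})$ at zero, and lies in $L_2$. It is not identically zero, because $w(0)=0$ and $w(\infty)=1$. So $\tilde w(z)=\int_0^\infty w_1(u)u^{z-1}du$ converges absolutely and is analytic for $|\mathrm{Re}\,z|<1/2$, and its zeros are isolated.

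Suppose a finite signed measure $\nu$ on $(0,\infty)$ satisfies $\int w_1(cx)\nu(dx)=0$ for all $c$. Integrating against $c^{iy-1}dc$ gives
$$\tilde w(iy)\int x^{-iy}\nu(dx)=0\quad\text{for all real } y.$$
Hence $\nu=0$. By the Hahn–Banach theorem, the dilates of $w_1$ span a dense subspace of $C_0(0,\infty)$. $\square$

**Lemma 6** *For some $\eta>0$, $E\Delta_f(\tilde\mu-\mu_f)\le Cn^{-\eta}\epsilon_n$ on $S_A$.*

***Proof of Lemma 6*** Let $\nu=\tilde\mu-\mu_f$ and $H=n^{1/(2s+1)}$. Let $x$ range over the integer powers of 2, and put
$$e_x=\mu_f(x,2x]\le C\min(x,x^{-2\beta}),\qquad\omega_x=\min(1+x,H)^{-2s}.$$
By Lemma 1(ii) and the definition of $D_f$, we have $D_f(h)\ge m(hx)(e_x+\omega_x)/C$.

For an interval $I\subset(0,N]$,
$$\nu(I)=2\int f_I\xi_I+\|\xi_I\|^2-\frac{|I|}{\pi n}.$$
Lemma 2 gives $E|\nu(I)|\le C\{\sqrt{\mu_f(I)/n}+\sqrt{|I|}/n\}$. For $W\in\mathcal W$, integration by parts gives
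$$\Big|\int_{(x,2x]}W(ht)\nu(dt)\Big|\le Cm(hx)\Big\{|\nu(x,2x]|+\frac1x\int_x^{2x}|\nu(x,y]|dy\Big\}.$$
Therefore
$$E\Delta_f(\nu)\le C\sum_{x<N}\frac{\sqrt{e_x/n}+\sqrt x/n}{e_x+\omega_x}+C\sum_{x\ge N}\frac{e_x}{\omega_x}.$$
The terms with $x<1$ contribute $O(n^{-1/2})$. Note also that $\sqrt N/n\le N^{-2\beta}$.

If $\beta\le s$, use $\omega_x\ge H^{-2s}$ and $\sqrt{e_x}/(e_x+\omega_x)\le\omega_x^{-1/2}$. The total is at most
$$C(H^{-1/2}\log n+H^{2s}N^{-2\beta}).$$
The last term has order $n^{1/(4\beta+1)-1/(2s+1)}$, a negative power of $n$ since $\beta>s/2$.

If $s<\beta<2s$, use $\omega_x\ge(2x)^{-2s}$ for $x\ge1$. The total is at most
$$C(N^{2s-\beta}n^{-1/2}+N^{2s-2\beta})\le CN^{2s-2\beta}=C(T/N)^{2\beta-2s}\epsilon_n .$$
Since $T/N$ has the order of a negative power of $n$, the lemma follows. $\square$

Call a random sequence *small* if it is $O_P(n^{-\eta})$ for some $\eta>0$, uniformly over $S$. The symbol $\delta_n$ denotes a nonnegative small sequence, which may change from line to line. Powers of $\ell$ can be absorbed into it. Put $e_j=\|f_j\|^2$.

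**Lemma 7** *There is a random function $y$, depending on $f$ and with spectrum in $B$, such that the following hold uniformly over $S$.*

*(i) $\|y\|^2\le\sum_jd\,\psi(e_j/d)+\delta_nr_n$.*

*(ii) $\sum_j|\mu_{f+y}(B_j)-e_j|\le\delta_nr_n$.*

*(iii) With probability tending to one, some probability density lies within $L_2$ distance $n^{-3}$ of $f+y$.*

*(iv) $\|\hat g-f-y\|^2\,1\{q_1\ge1-\Lambda^{-2}\}=O_P(r_n/\Lambda)$.*

*Moreover $P(q_1\ge1-\Lambda^{-2})\to1$ uniformly over $S_A$.*

***Proof of Lemma 7*** For large $n$ we have $B\subset[T/\Lambda,3\Lambda T]$. Hence
$$\sum_je_j\le C\ell r_n,\qquad E\|\xi_B\|^2\le Jd\le C\Lambda r_n . \tag{9}$$

*Step 1. The function $\chi$.* Both $\|\tilde f-f\|_\infty$ and $\int_B(|\phi_n-\phi_f|+|\phi_f|)$ have expectation at most $C\{\Lambda T/\sqrt n+(T/\Lambda)^{1/2-\beta}\}$. So both are small. We work on the event $\Omega=\{\|\tilde f-f\|_\infty\le1/(4\ell)\}$, whose probability tends to one.

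Since $|f(x)-f(x')|\le C|x-x'|^{1/2}$, for large $n$ we have
$$\chi=0\ \text{ where }f\le1/(2\ell),\qquad\chi=1\ \text{ where }f\ge2/\ell . \tag{10}$$
The support of $\chi$ thus has measure at most $2\ell$. The $r$th derivatives of $\chi$ and $\chi^2$ are bounded by $C_r\ell^{3r}$. So for every $r$ we have the nonrandom bound
$$|\phi_{\chi^i}(t)|\le C_r\ell(1+|t|/\ell^3)^{-r},\qquad i=1,2. \tag{11}$$

Let $\bar q_i=\int\chi^if\in[0,1]$. Then $|q_i-\bar q_i|\le2\ell\|\tilde f-f\|_\infty$, which is small. On $S_A$, splitting at $|x|=\sqrt\ell$ and using (10) gives
$$1-\bar q_1\le4/\sqrt\ell+A/\log(1+\sqrt\ell)=O(\Lambda^{-4}).$$
This proves the last assertion of the lemma.

*Step 2. The shrinkage factors.* Put
$$\eta_j=\sum_{i=1}^2\Big\{\Big|\int\chi^if_j\xi_j\Big|+\Big|\int\chi^i\xi_j^2-d\bar q_i\Big|+d|q_i-\bar q_i|\Big\}.$$
In the first two terms, write $\chi^i$ as a Fourier integral and apply (11). The resulting bounds no longer involve $\chi$, so Lemma 2 applies, conditionally on $\zeta$. By (9), the sum of these terms over $j$ has expectation on $\Omega$ at most
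$$C\ell^7\sum_j\big(\sqrt{e_j/n}+\sqrt b/n\big)\le C\ell^8r_n/\sqrt b .$$
Hence $\sum_j\eta_j\le\delta_nr_n$. The same argument for the single interval $B$, together with Lemma 2(ii) at $t=0$, gives
$$\int(1-\chi)\xi_B^2\le Jd(1-q_1)+\delta_nr_n . \tag{12}$$

Let $x_{ji}=\int\chi^if_j^2$, so that $0\le x_{j2}\le x_{j1}\le e_j$, and let
$$G_j(a)=a^2d\bar q_2+(1-a)^2x_{j2}-2(1-a)x_{j1}.$$
Then $|\hat G_j-G_j|\le C\eta_j$ on $[0,1]$. Since $G_j(0)\le0\le G_j(1)$, the function $G_j$ has a zero there. By the choice of $a_j$, it follows that $|G_j(a_j)|\le C\eta_j$.

Put $u_j=a_j\xi_j-(1-a_j)f_j$ and $u=\sum_ju_j$. Expanding the squares gives
$$\|f_j+\chi u_j\|^2-e_j=G_j(a_j)+O(\eta_j)=O(\eta_j), \tag{13}$$
$$\|\chi u_j\|^2=2(1-a_j)x_{j1}+O(\eta_j).$$
Now $G_j(a)\le a^2(d+x_{j1})-x_{j1}$, so
$$a_j\ge\sqrt{\frac{x_{j1}}{d+x_{j1}}}-\sqrt{\frac{C\eta_j}{d+x_{j1}}} .$$
Since $\psi$ is nondecreasing, $\|\chi u_j\|^2\le d\,\psi(e_j/d)+C\sqrt{\eta_je_j}+C\eta_j$. By (9) and the Cauchy–Schwarz inequality,
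$$\sum_j\|\chi u_j\|^2\le\sum_jd\,\psi(e_j/d)+\delta_nr_n . \tag{14}$$

*Step 3. Separating the bands.* Let $\mathcal E$ be the set of frequencies within $\sqrt b$ of some $t_j$. Put $u_j''=(u_j)_{\mathcal E}$ and $u_j'=u_j-u_j''$, with sums $u''$ and $u'$. A fixed frequency lies in $\mathcal E$ with probability at most $2/\sqrt b$, independently of the sample. Also $|\phi_u|^2\le|\phi_n-\phi_f|^2+|\phi_f|^2$. Integrating over $[T/\Lambda,3\Lambda T]$ gives
$$E\|u\|^2\le C\ell r_n,\qquad E\|u''\|^2\le C\ell r_n/\sqrt b .$$

Let $\chi_0=\chi_{(0,\sqrt b]}$ and $\chi_1=\chi-\chi_0$. By (11), $\|\chi_1\|_\infty+\|\chi_1\|=O(n^{-r})$ for every $r$. Define
$$y_j=\chi_0u_j',\qquad y=\sum_jy_j .$$
Then $y_j$ has spectrum in $B_j$, and $y_j-\chi u_j=-\chi u_j''-\chi_1u_j'$. Hence
$$\sum_j\|y_j-\chi u_j\|^2+\|y-\chi u\|^2\le\delta_nr_n . \tag{15}$$
We have $\|y\|^2=\sum\|y_j\|^2$ and $\mu_{f+y}(B_j)=\|f_j+y_j\|^2$. So (i) and (ii) follow from (9), (13), (14), (15) and the Cauchy–Schwarz inequality.

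*Step 4. Positivity and distance.* By Step 1, $\|u'\|_\infty$ is small. So (10) shows that $f+\chi u'\ge0$ with probability tending to one. This function differs from $f+y$ by $\chi_1u'$. Its integral is $1+\int\chi_1u'$, because $\chi_0$ and $u'$ have disjoint spectra. Dividing by the integral proves (iii).

Finally, the definition of $\hat g$ gives
$$\hat g=f+\chi u+(1-\chi)\xi_B+\xi_{(0,t_0]}-f_{(t_J,\infty)} .$$
The last two terms have expected squared norms at most $Cr_n/\Lambda$ and $L\Lambda^{-2\beta}r_n$. Part (iv) follows from (9), (12), (15) and $(1-\chi)^2\le1-\chi$. $\square$

**Proof of Theorem 1** We may pass to a subsequence along which $\mathcal R_n(\hat f_n)$ tends to its lower limit, and assume that this limit is finite. Fix a step system and $\eta>0$, and use the priors of Lemma 4. Probabilities and expectations now include the prior. Then $E\|\hat f_n-f_0\|^2=O(r_n)$.

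Fix $c$, let $h=c/T$, and write $\|g\|_w^2=\int w(ht)\mu_g(dt)$. On the spectrum of $f_0$ we have $w(ht)\le CT^{-2s}$. So (1) gives, for every $p\in L_2$,
$$M_n(h;p)-M_n(h;f_0)=\|p-f_0\|_w^2+O\big\{(T^{-2s}+n^{-1})\|p-f_0\|+n^{-1}\|p-f_0\|^2\big\}.$$
Apply this to $p=\hat f_n$ and to $p=f$. Since $\beta<2s$,
$$E\Big|M_n^*(h)-M_n(h)-\|\hat f_n-f_0\|_w^2+\|f-f_0\|_w^2\Big|=o(r_n). \tag{16}$$

Let $\hat\nu_n$ and $\nu_n$ be the images of $\mu_{\hat f_n-f_0}/r_n$ and $\mu_{f-f_0}/r_n$ under $t\mapsto t/T$. Their total masses are $O_P(1)$. By (3) and Lemma 1(i), $M_n^*(h)-M_n(h)=o_P(r_n)$. So (16) gives
$$\int w(cx)(\hat\nu_n-\nu_n)(dx)\to0\quad\text{in probability, for every }c>0 .$$
By Lemma 5, the same holds with $w(c\,\cdot)$ replaced by any continuous function of compact support in $(0,\infty)$.

Choose disjoint compact intervals $I_i'\subset(0,\infty)$, with $I_i$ in the interior of $I_i'$. Use a continuous function with values in $[0,1]$ that equals 1 on $I_i$ and 0 outside $I_i'$. With $Y_i=(\hat f_n)_{TI_i'}$, we obtain $\|Y_i\|^2/r_n\ge\bar e_i-o_P(1)$. Thus
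$$\liminf r_n^{-1}E\|Y_i\|^2\ge\bar e_i . \tag{17}$$

Let $\rho^2=v_i/(1+v_i)$. Take expectations in the identity
$$\rho\|Y_i-F_i\|^2=\|\rho Y_i-F_i\|^2+\rho(1-\rho)\|Y_i\|^2-(1-\rho)\|F_i\|^2 .$$
Bound the three terms on the right by Lemma 4(iii), by (17), and by Lemma 4(ii). This gives
$$\rho\liminf r_n^{-1}E\|Y_i-F_i\|^2\ge l_i\{\rho^2-(1-\rho)^2v_i\}-2\eta=\rho\,l_i\psi(v_i)-2\eta .$$

For large $n$, $\|\hat f_n-f\|^2\ge\sum_i\|Y_i-F_i\|^2$. The priors are supported in $S$, so letting $\eta\to0$ gives
$$\liminf\mathcal R_n(\hat f_n)\ge\sum_il_i\psi(v_i).$$
Now let the step system approximate the maximizing profile of Lemma 3(ii). $\square$

**Proof of Theorem 2** We first bound the risk. When $\hat f_n$ is a mixture, (5), Lemma 7(i), Lemma 7(iv) and Lemma 3(iii) give
$$\|\hat f_n-f\|^2\le\{\kappa Q+o_P(1)\}r_n$$
uniformly on $S$. By (6), this also holds when $\hat f_n=p_n$. In both cases
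$$\|\hat f_n-f\|^2\le10\kappa Qr_n+2\|p_n-f\|^2.$$
So $r_n^{-1}\|\hat f_n-f\|^2$ has a bounded second moment, by (6). Hence $\limsup\mathcal R_n(\hat f_n)\le\kappa Q$. The reverse inequality will follow from (ii) and Theorem 1, applied to a Gaussian-based kernel of order $s$.

To prove (ii), let $f\in S_A$. By Lemma 6 we may work on the event $\Delta_f(\tilde\mu-\mu_f)\le\tau_n/8$. Since $m/(2s+1)\in\mathcal W$, an accepted $p$ satisfies
$$|D_p-D_f|\le(2s+1)\tau_n(D_p+D_f),$$
and so $D_p\le2D_f$ for large $n$. Similarly, $\Delta_f(\mu_p-\mu_f)\le\tau_n/8$ implies $D_p\ge D_f/2$. Therefore
$$\Delta_f(\mu_p-\mu_f)\le\tau_n/8\ \Longrightarrow\ p\text{ is accepted}\ \Longrightarrow\ \Delta_f(\mu_p-\mu_f)\le3\tau_n . \tag{18}$$

We show that, with probability tending to one, an accepted mixture satisfying (5) exists. By Lemma 7 we may assume $q_1\ge1-\Lambda^{-2}$. We define a function $f^\dagger$ in two cases.

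*Case 1: $\beta<s$ and $\mu_f(B)<r_n/\ell$.* Put $f^\dagger=f$. Lemmas 3(i) and 7(i) give $\|y\|^2\le(2/\ell+\delta_n)r_n$.

*Case 2: otherwise.* Put $f^\dagger=f+y$. We claim that
$$m(ht_J)r_n\le C\ell^2\epsilon_nD_f(h)\quad\text{for all }h>0. \tag{19}$$
For $\beta\ge s$, use $m(ht_J)\le(3\Lambda T)^{2s}m(h)$ and Lemma 1(ii). For $\beta<s$, use $m(ht_J)\le(3\Lambda^2)^{2s}m(ht_0)$ and $D_f(h)\ge m(ht_0)r_n/\ell$.

The measure $\mu_{f+y}-\mu_f$ is carried by $B$. For $W\in\mathcal W$, the function $W(h\,\cdot)$ is bounded on $B$ by $m(ht_J)$. It oscillates by at most $m(ht_J)b/t_0$ on each $B_j$. By Lemma 7(ii) and (9),
$$\Big|\int W(ht)(\mu_{f+y}-\mu_f)(dt)\Big|\le m(ht_J)\Big[\delta_nr_n+\frac b{t_0}\{\mu_{f+y}(B)+\mu_f(B)\}\Big]\le m(ht_J)\delta_nr_n .$$

In both cases we now have, using (19) and Lemma 7,
$$\Delta_f(\mu_{f^\dagger}-\mu_f)\le\delta_n\epsilon_n,\qquad\|f^\dagger-\hat g\|^2=O_P(r_n/\Lambda),\qquad\|f^\dagger-f\|^2\le(\kappa Q+\delta_n)r_n .$$

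Rational normal mixtures are $L_2$ dense among square integrable densities. By Lemma 7(iii), with probability tending to one, some such mixture $p$ has $\|p-f^\dagger\|\le2n^{-3}$. Lemma 1(ii) then gives $\Delta_f(\mu_p-\mu_{f^\dagger})=O_P(n^{-2})$. So, with probability tending to one, $p$ is accepted, by (18). It also satisfies (5), because $\|p-\hat g\|^2=O_P(r_n/\Lambda)$ and, by (6), $\|p-p_n\|^2\le\{4\kappa Q+o_P(1)\}r_n$.

Thus $\hat f_n$ is an accepted mixture with probability tending to one. Since $w/C\in\mathcal W$, (18) and Lemma 1(iii) give
$$\sup_h\Big|\frac{M_n^*(h)}{M_n(h)}-1\Big|=O_P\big(\tau_n+n^{-1/(2s+1)}\sqrt{r_n}\big).$$
Finally $\sqrt{r_n}\le\epsilon_n$, because $\beta<2s$. This proves (ii). $\square$

**Proof of Theorem 3** (i) Fix $c>0$ and a small $\eta>0$, and keep the notation $h=c/T$ and $\|\cdot\|_w$. Apply Lemma 4, with a small enough tolerance, to a step system close enough to $v_0$. Let $\bar f$ be the posterior mean of $f$. Since $v_0/(1+v_0)=k$, for large $n$ we have $\|f_0\|^2\le\eta$ and
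$$E\|\bar f-f\|^2\ge(Q-\eta)r_n,\qquad E\|\bar f-f\|_w^2\ge\{U(c)-\eta\}r_n,\qquad E\|f-f_0\|_w^2\le\{V(c)+\eta\}r_n .$$

The error $f-\bar f$ has conditional mean zero given the sample and any randomization. So efficiency gives
$$E\|\hat f_n-\bar f\|^2=E\|\hat f_n-f\|^2-E\|\bar f-f\|^2\le2\eta r_n .$$
For the same reason,
$$E\|\bar f-f_0\|_w^2=E\|f-f_0\|_w^2-E\|\bar f-f\|_w^2 .$$
As $w$ is bounded, Minkowski's inequality yields
$$E\|\hat f_n-f_0\|_w^2-E\|f-f_0\|_w^2\le\{-U(c)+C\sqrt\eta\}r_n,$$
where $C$ does not depend on $\eta$. The derivation of (16) did not use (3), so
$$E\{M_n^*(h)-M_n(h)\}\le\{-U(c)+C\sqrt\eta+o(1)\}r_n .$$
An infimum over $S$ is at most a prior average. Letting $\eta\to0$ proves the first claim.

If $\beta\le s$, then $\|f_0\|_w^2\le C\eta T^{-2s}\le C\eta r_n$. Hence
$$EM_n(h)\le\{\|K\|^2/c+V(c)+C\eta\}r_n.$$
The second claim follows because $\inf_{f\in S}E_fM_n^*(h)/M_n(h)\le EM_n^*(h)/EM_n(h)$.

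(ii) Take $\hat f_n=p_n$, which is efficient and lies in $S$. We have $w(ht)\le Cm(h)(1+t)^{2s}$. By the Cauchy–Schwarz inequality and Lemma 1(ii),
$$\sup_h\frac{|\int w(ht)(\mu_{p_n}-\mu_f)(dt)|^2}{D_f(h)^2}\le C\int(1+t)^{4s-2\beta}\mu_{p_n-f}(dt).$$
Split the last integral at $T$. Since $s\le\beta<2s$, it is at most
$$CT^{4s-2\beta}\|p_n-f\|^2+CT^{4s-4\beta},$$
whose expectation is $O(\epsilon_n^2)$. Lemma 1(iii), (6) and $r_n\le\epsilon_n^2$ complete the proof. $\square$
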